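# Worst Case Horizons of Grid Based Filters for Mixing Scalar Autoregressions: Lower Bounds & Matching Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalogerias and Petropulu showed that the Markovian grid based filter converges to the MMSE estimator on every fixed time interval, uniformly on an event of high probability. We determine how far this interval can be extended for scalar additive autoregressions driven by truncated Gaussian noise. We assume a bounded $K$-Lipschitz drift, a bounded Lipschitz sensor, Gaussian observation noise of constant covariance, and a mixing condition which covers contractions and multistep mixing kernels. With $L$ cells, the largest error up to time $T$, in the worst case over such models and until it saturates, is of order $\log T/(L\log\log T)$ if $0<K\le1$. It is $\exp(\Theta((\log T)^{1/5}))/L$ if $K>1$. The guaranteed horizon therefore falls from $\exp(\Theta(L\log L))$ to $\exp(\Theta(\log^5L))$ as $K$ passes one. At confidence $1-1/T$, no deterministic estimator built from $L$ offline evaluations of the model improves these orders. We also give one fixed model on which the Markovian filter breaks down at time $\exp(\Theta(\log^5L))$, for every large $L$.

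**Keywords.** Nonlinear Filtering, Grid Based Filtering, Markovian Quantization, Lower Bounds, Nonlinear Autoregressions, Filter Stability.

## 1 Introduction

A grid based filter is designed once, at a fixed resolution, and is then run for as long as observations arrive. A guarantee that it stays close to the Minimum Mean Square Error (MMSE) estimator at *every* step of a run must therefore relate the resolution to the length of the run.

Kalogerias and Petropulu [1] proved such a guarantee for every fixed horizon, as the resolution tends to infinity. Their worked class of models consists of additive Nonlinear AutoRegressions (NARs) with truncated Gaussian noise. For this class, they expect the Markovian filter to improve as the Lipschitz constant of the drift decreases, and to do best for contractions [1, Section 5.1]. Their theorems do not quantify this effect, nor do they allow the horizon to grow with the resolution.

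In this paper, we answer both questions for *scalar NARs satisfying a mixing condition, observed in Gaussian noise of constant covariance*. Let $L$ be the number of cells, $T$ the horizon and $K$ the Lipschitz bound on the drift. The contributions are the following.

**1)** We prove lower bounds on the largest error up to time $T$, in the worst case over the models (Theorem 2). Until they reach constant size, these are of order
$$\frac1L\cdot\frac{\log T}{\log\log T}\quad(0<K\le1),\qquad\qquad\frac1L\exp\big(c(\log T)^{1/5}\big)\quad(K>1).$$
They hold with probability tending to one for the Markovian filter. At confidence $1-1/T$, they hold for every deterministic estimator that evaluates the model offline at $L$ points, however these are placed.

**2)** We prove matching upper bounds for the Markovian filter, up to the constant in the exponent when $K>1$ (Theorem 1). They hold uniformly on an explicit event. The case $K=1$ lies on the favorable side, although the time uniform state approximation of [1, Lemma 4] requires $K<1$.

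**3)** We construct one fixed model on which the Markovian filter is accurate up to time $\exp(c\log^5L)$, and makes an error close to the diameter of the state space by time $\exp(C\log^5L)$, for every large $L$ (Theorem 3).

**4)** We show that events which only bound the observations by a multiple of $\sqrt{\log T}$ support worst case horizons of just $\exp(\Theta(\log^2L))$, for every $K>0$ (Theorem 4). A finer event is thus needed to see the threshold.

The exponent five arises as follows. An error of one cell needs about $\log L$ expanding steps to become visible. It survives these steps only if the driving noise stays at the edge of its support, which has prior probability $\exp(-\Theta(\log^2L))$. By mixing, the state can leave such a path and rejoin it at the price of a few poorly explained observations. So about $\log L$ observations must each have size about $\log^2L$, and this has probability $\exp(-\Theta(\log^5L))$.

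### Relation to the Literature

The closest work is [1], together with the general convergence theorem in [2]. Rates for quantized filters on a fixed horizon were obtained by Pagès and Pham [3] and by Pagès and Sagna [4], with constants depending on the horizon and the observations.

Time uniform approximation under strong mixing conditions goes back to Del Moral and Guionnet [5] and Le Gland and Oudjane [6]. Errors in expectation or in time average are studied under other conditions in [7]–[9]. A bound on the expected error at each time does not determine the order of the largest error along a run. Del Moral and Gerber [10] recently obtained bounds along whole trajectories, including the growth $\sqrt{\log T}$ for the sampling error of particle filters. Their state space models have everywhere positive transition densities, and their observation sequence is fixed and subject to a compatibility condition. Here the transition density has compact support, and the error is governed by rare stretches of the observations themselves. We are not aware of earlier bounds of the orders above, or of the threshold at $K=1$.

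Several of our tools are classical. Switching on local errors one at a time is the telescoping method of [5], [6]. Assumption 2 is a uniform variant of asymptotic coupling [11]. Lemma 2 uses integration by parts with weights vanishing at the discontinuities of a density, as in [12]. Perturbations that vanish at the evaluation points are the standard adversary of information based complexity [13].

Section 2 formulates the problem. Section 3 contains deterministic sensitivity estimates, and Section 4 derives the upper bounds from them. Section 5 presents the examples and the lower bounds, and Section 6 concludes. The longer proofs are in the appendices.

*Notation*: $\|\cdot\|$ is the Euclidean norm, $\mathbf e_1$ is the first basis vector, and $\mathbb N_T\triangleq\{0,\dots,T\}$. We write $\mathrm{Lip}$ for the Lipschitz constant, $\mathrm{osc}\,F\triangleq\sup F-\inf F$, and $\|\nu-\bar\nu\|_{TV}\triangleq\sup_{\mathcal A}|\nu(\mathcal A)-\bar\nu(\mathcal A)|$. Constants $c,C>0$ may change from line to line. They depend only on the parameters of the model class.

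## 2 System Model & Problem Formulation

### 2.1 System Model & Technical Assumptions

For $t\in\mathbb N$, let
$$X_t=h(X_{t-1})+W_t\in\mathbb R,\qquad \mathbf y_t=\boldsymbol\mu(X_t)+\mathbf u_t\in\mathbb R^N.\tag{1}$$
The variables $X_{-1}$, $W_t$ and $\mathbf u_t$ are independent, with $\mathbf u_t\sim\mathcal N(\mathbf 0,\mathbf I_N)$. The density $f$ of $W_t$ is a centered Gaussian of scale $\sigma$, truncated to $[-3,3]$. On this interval, $0<f_{min}\le f\le f_{max}$. Any truncation level and any constant nonsingular covariance reduce to this case by rescaling, which leaves $\mathrm{Lip}\,h$ unchanged.

Let $\mathcal K$ be the transition kernel. Let $\mathcal P_x$ be the law of $(X_1,X_2,\dots)$ given $X_0=x$, with expectation $\mathbb E_x$.

**Assumption 1 (Boundedness & Expansiveness).** On $\mathbb R$, we have $|h|\le B$, $\mathrm{Lip}\,h\le K$, $\|\boldsymbol\mu\|\le\Lambda$ and $\mathrm{Lip}\,\boldsymbol\mu\le\Lambda$. The initial state lies in $\mathcal Z\triangleq[-b,b]$, where $b\triangleq B+3$.

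**Assumption 2 (Mixing).** There are $H\ge1$ and $\theta\in(0,1)$ with the following property. For all $x,\bar x\in\mathbb R$, there are processes $U,\bar U$ on a common space such that
$$\mathrm{Law}(\bar U)=\mathcal P_{\bar x},\qquad\mathrm{Law}(U)\le H\mathcal P_x,\qquad|U_j-\bar U_j|\le H\theta^j\quad\forall j\ge1.$$

**Remark 1.** Assumption 2 holds for every contraction, by using the same noise for both processes. It also holds under the usual multistep mixing condition $\mathcal K^m(x,\cdot)\ge\epsilon\mathcal K^m(\bar x,\cdot)$. In that case, let $U$ follow the bridge from $x$ to $\bar U_m$ and then coincide with $\bar U$.

Our examples have period $4$. For any such drift with $|h|\le1/4$, let $U_1$ be the point of $[h(x)-3,h(x)+1)$ congruent to $\bar U_1$ modulo $4$, and let $U_j=\bar U_j$ for $j\ge2$. The density of $U_1$ is at most $2f_{max}$. Hence Assumption 2 holds for every $\theta$, with $H_0\triangleq\max\{2f_{max}/f_{min},7/\theta\}$. ∎

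Let $\mathcal M$ be the class of models satisfying both assumptions with fixed parameters $(K,B,\Lambda,N,\sigma,H,\theta)$. We call $\mathcal M$ *rich* if $K>0$, $B\ge1/4$, $\Lambda\ge1$ and $H\ge H_0$. This only ensures that the class contains our examples.

### 2.2 Prior Results & Problem Formulation

Divide $\mathcal Z$ into $L\ge2$ cells of width $\Delta\triangleq2b/L$, and let $\mathcal Q$ map each cell to its center. We continue the cells periodically outside $\mathcal Z$. The Markovian quantization of [1] is
$$X^L_t=\mathcal Q\big(h(X^L_{t-1})+W_t\big),\qquad X^L_{-1}=\mathcal Q(X_{-1}).$$
Put $\ell_s(x)\triangleq\mathbf y_s^{T}\boldsymbol\mu(x)-\|\boldsymbol\mu(x)\|^2/2$. With the observations held fixed, the optimal and the Markovian filters are
$$\widehat X_t=\frac{\mathbb E\{X_te^{\sum_{s=0}^t\ell_s(X_s)}\}}{\mathbb E\{e^{\sum_{s=0}^t\ell_s(X_s)}\}},\qquad\widehat X^L_t=\frac{\mathbb E\{X^L_te^{\sum_{s=0}^t\ell_s(X^L_s)}\}}{\mathbb E\{e^{\sum_{s=0}^t\ell_s(X^L_s)}\}}.$$
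The second expression is computed by the matrix recursion of [1, Theorem 3]. We write $\pi_t$ for the posterior law of $X_t$, and study
$$\mathsf e^L_T\triangleq\max_{t\in\mathbb N_T}\big|\widehat X^L_t-\widehat X_t\big|.$$
By [1], $\mathsf e_T^L\to0$ for fixed $T$, uniformly on an event whose complement has probability polynomially small in $T$. Our problem is to find the worst case size of $\mathsf e_T^L$ jointly in $T$ and $L$.

## 3 Pathwise Sensitivity of the Optimal Filter

Fix a model in $\mathcal M$, a time $t$, a record $\mathbf y_0,\dots,\mathbf y_t$ and a measurable test function $\chi:\mathbb R\to\mathcal Z$. Put $R_s\triangleq1+\|\mathbf y_s\|$ for $s\le t$. For $s>t$, put $R_s\triangleq1$ and $\ell_s\triangleq0$. Then $|\ell_s|$ and $\mathrm{Lip}\,\ell_s$ are at most $CR_s$. Define
$$V_s(x)\triangleq\log\mathbb E_x\exp\sum_{j\ge1}\ell_{s+j}(X_j),\qquad F_s\triangleq e^{\ell_s+V_s},$$
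$$\gamma_s\triangleq R_s+\mathrm{Lip}\,V_s,\qquad S_s\triangleq\sum_{j\ge1}\theta^jR_{s+j}.$$
Since $f$ is even, $e^{V_s}=(f*F_{s+1})\circ h$.

For $s\le t$, let $\phi_s(x)$ be the posterior mean of $\chi(X_t)$ given $X_s=x$. Put $o_s\triangleq\mathrm{osc}\,\phi_s$ for $s<t$, and $o_s\triangleq2b$ for $s\ge t$. Each value of $\phi_s$ is an average of $\phi_{s+1}$, so $o_s$ is nondecreasing. Informally, $\gamma_s$ measures the amplification of an error made at time $s$, and $o_s$ measures how much of it is remembered at time $t$.

**Lemma 1 (Forgetting).** *We have $\mathrm{osc}\,V_s\le CS_s$. There is an integer $m$, depending only on $\mathcal M$, such that*
$$o_s\le(1-e^{-CS_s})\,o_{s+m}\quad\text{whenever }s+m\le t.$$

*Proof of Lemma 1.* See Appendix A. □

The next estimate is the source of both rates. It spreads a displacement of the state over $J$ driving noises, and so divides the oscillation in the exponent by $J$.

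**Lemma 2 (Multistep Smoothing).** *Let $K_1\triangleq\max\{K,1\}$. For every integer $J\ge2$,*
$$\gamma_s\le CK_1^{2J}\,(R_s+\dots+R_{s+J})\,\exp(CS_{s+J}/J).$$

*Proof of Lemma 2.* See Appendix B. □

**Lemma 3 (Error Decomposition).**

*(a) Let $h^\sharp,\boldsymbol\mu^\sharp$ be measurable and uniformly within $\delta$ of $h,\boldsymbol\mu$, with $\|\boldsymbol\mu^\sharp\|\le\Lambda$. Let $\pi_t^\sharp$ be their posterior, for the same record and initial law. Then*
$$|\pi^\sharp_t(\chi)-\pi_t(\chi)|\le C\delta\sum_{s=0}^t\gamma_s\,o_{s+2}.$$

*(b) If $K\le1$ and $\chi$ is the projection onto $\mathcal Z$, then*
$$|\widehat X^L_t-\widehat X_t|\le C\sum_{s=0}^t(\Delta R_s+\Delta^2\gamma_s^2)\,o_{s+2}.$$

*Proof of Lemma 3.* See Appendix C. □

The Markovian filter is $\pi_t^\sharp(\mathcal Q)$ for the model $(h\circ\mathcal Q,\boldsymbol\mu\circ\mathcal Q)$. Part (a) therefore bounds its error for every $K$, with $\delta=C\Delta$. Part (b) shows that, when $K\le1$, amplification enters only at second order.

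## 4 Grid Based Filtering on Long Horizons: Upper Bounds

Our event limits the energy of the observations on every interval. With $C_0\triangleq2(1+\Lambda)^2+3(N+2)$, let
$$\Omega_T(A)\triangleq\Big\{\sum_{s\in I}(1+\|\mathbf y_s\|)^2\le C_0|I|+A\ \text{ for every integer interval }I\subseteq\mathbb N_T\Big\}.$$

**Theorem 1 (Growth of the Error).** *Consider any model in $\mathcal M$, and let $T,L\ge2$ and $A\ge3$. The event $\Omega_T(A)$ has probability at least $1-(T+1)e^{-A/8}$. Everywhere on it,*
$$\mathsf e_T^L\le\frac CL\cdot\frac A{\log A}\quad\text{if }K\le1,\qquad\qquad\mathsf e_T^L\le\frac1L\exp(CA^{1/5})\quad\text{for every }K.$$
*In particular, for $A=24\log T$, these bounds hold with probability at least $1-1/T$.*

*Proof of Theorem 1.* See Appendix D. □

The same argument shows that a short stretch of small observations removes any amplification accumulated earlier. We use this in the lower bounds.

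**Lemma 4 (Recovery).** *In the setting of Lemma 3(a), suppose that the record lies in $\Omega_t(A)$, with $A\ge3$, and that its last $\lceil\sqrt A\rceil$ entries have norm at most $1$. Then $\|\pi_t^\sharp-\pi_t\|_{TV}\le C_1\delta$, where $C_1$ depends only on $\mathcal M$.*

*Proof of Lemma 4.* See Appendix D. □

## 5 Analytical Examples & Lower Bounds

### 5.1 Two Amplifying Models

Let $g:[-1,1]\to[0,a]$ vanish at $\pm1$ and have maximum $a\le1/4$. Let $h$ be the odd function of period $4$ with $h(3+s)=g(s)$ for $|s|\le1$. Then $|X_t|\le3+a$ for $t\ge0$, and the following properties hold.

- **(P1)** Every transition has density at least $f_{min}$ on the full period $[-2,2]$.
- **(P2)** The state cannot pass between $(3,3+a]$ and $[-3-a,-3)$ without visiting $[-3,3]$. Indeed, $h\ge0$ on the first interval and $h\le0$ on the second.
- **(P3)** If $F\ge0$ is even and $|z|\le a$, then $(f*F)(z)\le2f_{max}\int_0^{3+a}F\le C(f*F)(a)$.

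In both examples, $X_{-1}$ is uniform on $\mathcal Z$ and $\boldsymbol\mu=\mu\mathbf e_1$, with $\mu$ even. By symmetry, the optimal and the Markovian filters of these *base models* are identically zero.

Each example has an interval $\mathcal U$ on which it is perturbed. Given at most $L$ nodes and $0<\delta\le|\mathcal U|/(4L+4)$, let
$$\beta(x)\triangleq\min\big\{\delta,\ \mathrm{dist}(x,\{\text{nodes}\}\cup\mathcal U^c)\big\}.$$
This function is $1$-Lipschitz, vanishes at the nodes, and equals $\delta$ on at least half of $\mathcal U$.

**Example 1 (Any $K>0$).** Take $a=\min\{K,1\}/4$ and
$$g(s)=a\min\{1,2(1-|s|)\},\qquad\mu(x)=\min\{(|x|-3)_+,a/2\}.$$
Let $\mathcal U=[3+a/2,3+a]$. The perturbed model is $h^\sharp=h$, $\mu^\sharp=\mu+\beta$. ∎

**Example 2 ($K>1$).** Take $a=1/4$ and $\mu(x)=\min\{(|x|-3)_+,a\}$. Let $g$ interpolate linearly between
$$(-1,0),\quad(a-a/K,0),\quad(a,a),\quad(1/2,a),\quad(1,0).$$
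Let $\mathcal U=[-5/8,-1/2]$, on which $h=a$. Reduce the nodes modulo $4$ to $[-2,2)$, and extend $\beta$ periodically. The perturbed model is $h^\sharp=h-\beta$, $\mu^\sharp=\mu$. ∎

Each perturbation is placed where the perturbed function is flat. So, by Remark 1, the base and perturbed models belong to every rich class with the corresponding $K$. They agree at all the nodes.

**Lemma 5 (Amplification).** *For each example there are constants $C_2,n_0$ with the following property. For $n\ge n_0$, put*
$$R=C_2\log n,\quad\Gamma=nR\quad\text{(Example 1)},\qquad\qquad R=C_2n^2,\quad\Gamma=RK^n\quad\text{(Example 2)}.$$
*Suppose that $\Gamma\delta\le1$ and that, for some $\tau\ge0$,*
$$\|\mathbf y_\tau\|\le1,\qquad\|\pi^\sharp_\tau-\pi_\tau\|_{TV}\le C_1\delta,\qquad\|\mathbf y_{\tau+s}-R\mathbf e_1\|\le1\quad(1\le s\le n).$$
*Then the optimal filter of the perturbed model satisfies $|\widehat X^\sharp_{\tau+n}|\ge c\Gamma\delta$.*

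*Proof of Lemma 5.* See Appendix E. □

### 5.2 Lower Bounds for Arbitrary Grids

**Definition 1 ($L$-Point Estimators).** An *$L$-point estimator* is a deterministic procedure which, before seeing data, evaluates $(h,\boldsymbol\mu)$ at no more than $L$ points, possibly chosen adaptively. At time $t$, it outputs a measurable function of these values and of $\mathbf y_0,\dots,\mathbf y_t$. It may know $T$, the initial law and the parameters of $\mathcal M$.

This includes the Markovian filter, its analogues on nonuniform grids, and exact filtering of an interpolated model.

**Theorem 2 (Lower Bounds).** *Let $\mathcal M$ be rich. There are $c,T_0>0$ such that the following hold for all $T\ge T_0$ and $L\ge2$, with*
$$\epsilon\triangleq\begin{cases}c\min\Big\{1,\dfrac{\log T}{L\log\log T}\Big\},&K\le1,\\[3mm]c\min\Big\{1,\dfrac{\exp(c(\log T)^{1/5})}L\Big\},&K>1.\end{cases}$$

*(a) For some model in $\mathcal M$, depending on $T$ and $L$, we have $\mathsf e_T^L\ge\epsilon$ with probability at least $1-2/T$.*

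*(b) For every $L$-point estimator, there is a model in $\mathcal M$ for which, with probability at least $T^{-1/2}/2$, the estimator differs from $\widehat X_t$ by at least $\epsilon$ at some $t\le T$.*

*Proof of Theorem 2.* See Appendix F. □

Theorems 1 and 2(a) immediately give the longest horizon that can be guaranteed.

**Corollary 1 (Worst Case Horizons).** *Let $\mathcal M$ be rich, and fix a sufficiently small tolerance $\epsilon_0>0$. Let $T^*(L)$ be the largest $T$ such that $\mathsf e_T^L\le\epsilon_0$ with probability at least $1/2$ for every model in $\mathcal M$. Then, as $L\to\infty$,*
$$\log T^*(L)=\begin{cases}\Theta(L\log L),&0<K\le1,\\\Theta(\log^5L),&K>1.\end{cases}$$

### 5.3 One Model for All Resolutions

The short horizon also occurs in a model that is not tuned to the resolution. Take the base drift of Example 2 with $K=3$ and $B=a=1/4$, any initial law, and the two sensors
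$$\boldsymbol\mu(x)=\big(\min\{(x-3)_+,a\},\ \min\{(-x-3)_+,a\}\big)^T.\tag{2}$$

**Theorem 3 (Breakdown of the Markovian Filter).** *For this model and every sufficiently large $L$, the following hold.*

*(a) If $2\le T\le\exp(c\log^5L)$, then $\mathsf e_T^L\le L^{-1/2}$ with probability at least $1-1/T$.*

*(b) If $T\ge\exp(C\log^5L)$, then, with probability at least $1-1/T$, there is $t\le T$ such that*
$$\widehat X_t\ge5/2\qquad\text{and}\qquad\widehat X^L_t\le-5/2.$$

*Proof of Theorem 3.* See Appendix G. □

For comparison, the whole state space has length $13/2$.

### 5.4 The Choice of Event

The event used in [1], [2] bounds the observations by a quantity of order $\sqrt{\log T}$. Such an event admits long stretches of large observations, which are very unlikely to occur. The next result gives the price of admitting them.

**Theorem 4 (Amplitude Constraints).** *Let $\mathcal M$ be rich, let $\rho$ be sufficiently large, and let $T\ge e^{C\rho}$. The supremum of $\mathsf e^L_T$ over $\mathcal M$ and over all records with $\max_{t\le T}\|\mathbf y_t\|\le\rho$ lies between $c\min\{1,e^{c\rho}/L\}$ and $e^{C\rho}/L$.*

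*Proof of Theorem 4.* Here $S_s\le C\rho$. Lemma 2 with $J=2$ gives $\gamma_s\le e^{C\rho}$, and Lemma 1 gives $\sum_{s\le t}o_{s+2}\le e^{C\rho}$. Lemma 3(a) yields the upper bound.

For the lower bound, use Example 1 with the cell centers as nodes. Take $n=\lfloor e^{\rho/C_2}\rfloor$ and $\delta=\min\{|\mathcal U|/(4L+4),1/\Gamma\}$. Let $\mathbf y_0=\mathbf 0$ and $\mathbf y_s=R\mathbf e_1$ for $s\ge1$. By Lemma 3(a) at $t=0$, Lemma 5 applies with $\tau=0$, after enlarging $C_1$ if necessary. The Markovian filter of the perturbed model equals that of the base model, which is zero. □

For $\rho$ of order $\sqrt{\log T}$, the resulting horizon is $\exp(\Theta(\log^2L))$, even for strict contractions.

## 6 Conclusion

For mixing scalar NARs with truncated Gaussian driving noise and constant observation covariance, we have determined how far the pathwise guarantee of [1] extends in time. The worst case horizon is $\exp(\Theta(L\log L))$ for nonexpansive drifts and $\exp(\Theta(\log^5L))$ once any expansion is allowed. At confidence $1-1/T$, no $L$-point estimator does better in order. These are statements about classes, and a particular expansive model may behave better. The constants in the exponents, vector states and state dependent observation covariances are not treated here.

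## Appendix A: Proof of Lemma 1

Let $U,\bar U$ be as in Assumption 2. Then
$$e^{V_s(x)}\ge H^{-1}\,\mathbb E\exp\sum_j\ell_{s+j}(U_j)\ge H^{-1}e^{-CS_s}e^{V_s(\bar x)}.$$
Since $S_s\ge\theta$, constants can be absorbed into $CS_s$. This proves the first claim.

Choose $m\ge2$ with $KH\theta^{m-1}\le1$. Then $|h(U_{m-1})-h(\bar U_{m-1})|\le1$, so $\mathcal K(U_{m-1},\cdot)$ and $\mathcal K(\bar U_{m-1},\cdot)$ share mass at least $5f_{min}$. Taking expectations, $\mathcal K^m(x,\cdot)$ and $\mathcal K^m(\bar x,\cdot)$ share mass at least $5f_{min}/H$.

The posterior transition from time $s$ to time $s+m$ is obtained by reweighting the prior paths. The logarithm of the weight has oscillation at most
$$C(R_{s+1}+\dots+R_{s+m})+\mathrm{osc}\,V_{s+m}\le CS_s.$$
This transition therefore dominates $e^{-CS_s}\mathcal K^m$. After enlarging $C$, any two of its rows share mass at least $e^{-CS_s}$. It maps $\phi_{s+m}$ to $\phi_s$, which proves the second claim. ∎

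## Appendix B: Proof of Lemma 2

Put $G=f*F_{s+1}$ and $\rho=R_s+\dots+R_{s+J}\ge J$. Since $V_s=\log G\circ h$, it suffices to bound $\mathrm{Lip}\log G$. Let $x_1=z+w_1$ and $x_{i+1}=h(x_i)+w_{i+1}$. Then
$$G(z)=\int_{[-3,3]^J}\Psi\prod_if(w_i)\,\mathrm d\mathbf w,\qquad\Psi\triangleq\exp\Big(\sum_{i=1}^J\ell_{s+i}(x_i)+V_{s+J}(x_J)\Big).$$
We may assume that $h$, the $\ell_{s+i}$ and $V_{s+J}$ are smooth. Indeed, mollifying them separately does not increase Lipschitz constants or oscillations, and the bound passes to the limit. Let $\mathcal P^*$ be the probability measure proportional to the integrand.

**Integration by parts.** Let $D_i\triangleq\partial x_i/\partial z=\prod_{k<i}h'(x_k)$. It does not depend on $w_i$, and $|D_i|\le K_1^J$. Define
$$q_i\triangleq\frac{9-w_i^2}{\sum_k(9-w_k^2)},\qquad\mathcal D\triangleq\partial_z-\sum_iq_iD_i\,\partial_{w_i}.$$
For $k\le i$ we have $D_k\,\partial x_i/\partial w_k=D_i$. Hence $\mathcal Dx_i=D_i(1-q_1-\dots-q_i)$. In particular, $\mathcal Dx_J=0$, so the derivative of $V_{s+J}$ drops out and $|\mathcal D\Psi|\le CK_1^J\rho\,\Psi$.

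Write $\partial_z\Psi=\mathcal D\Psi+\sum_iq_iD_i\partial_{w_i}\Psi$, and integrate the $i$-th summand by parts in $w_i$. For almost every value of the other coordinates, $q_i$ vanishes at $w_i=\pm3$, so there is no boundary term.

Put $\xi\triangleq\sum_i(3-|w_i|)$. Since $9-w^2\ge3(3-|w|)$, we have $|\partial_{w_i}q_i|\le2/\xi$, which is integrable for $J\ge2$. Also, $|f'/f|\le C$ and $\sum_iq_i=1$. Thus
$$|G'(z)|/G(z)\le CK_1^J\big(\rho+\mathbb E^*\{J/\xi\}\big).\tag{3}$$

**The corners of the cube.** Choose $M=CK_1^J\rho\ge J$ so that it bounds every partial derivative in $\mathbf w$ of $\sum_i[\ell_{s+i}(x_i)+\log f(w_i)]$. Put $v=\mathrm{osc}\,V_{s+J}$.

The set $\{\xi\le J/M\}$ consists of $2^J$ disjoint simplices. On each, the density of $\mathcal P^*$ varies by a factor of at most $e^{2J+v}$. Shrinking a simplex by a factor $r\le1$ multiplies its volume by $r^J$, so
$$\mathcal P^*(\xi\le rJ/M)\le e^{2J+v}r^J.$$
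With $r_0=e^{-2-v/J}$, this gives $\mathcal P^*(\xi\le ur_0J/M)\le u^J\le u^2$ for $u\le1$. Therefore $\mathbb E^*\{J/\xi\}\le2M/r_0$. Substituting in (3), and using $v\le CS_{s+J}$ from Lemma 1, completes the proof. ∎

## Appendix C: Proof of Lemma 3

We use two elementary facts. If $\log F$ is $\lambda$-Lipschitz, with $\lambda\ge1$, then integration over an interval of length $1/\lambda$ gives
$$\sup_{|x-z|\le3}F(x)\le C\lambda\,(f*F)(z).\tag{4}$$
If $F$ is bounded and measurable, then $f*F$ is Lipschitz and, almost everywhere,
$$(f*F)'(z)=f(3)\big[F(z+3)-F(z-3)\big]-\int_{-3}^3f'(w)F(z+w)\,\mathrm dw.\tag{5}$$

**Telescoping.** Let $\mathscr F_s=\sigma\{X_{-1},W_0,\dots,W_s\}$. For adapted $\zeta_s$ and $\eta_s$, consider
$$\widetilde X_{-1}=X_{-1},\qquad\widetilde X_{s+1}=h(\widetilde X_s)+\zeta_s+W_{s+1}.$$
The *estimate* is the mean of $\chi(\widetilde X_t)$ under the normalized weight $\exp\sum_{s=0}^t(\ell_s(\widetilde X_s)+\eta_s)$. Starting from no perturbation, switch the variables on in the order
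$$\zeta_{-1},\ \zeta_0,\ \eta_0,\ \dots,\ \zeta_{t-1},\ \eta_{t-1},\ \eta_t.$$
When a variable of index $s<t$ is switched on, the path up to time $s$ is already final and the later dynamics are unperturbed. Both before and after the switch, the estimate has the form
$$\frac{\mathbb E\{\omega\,(f*(F_{s+1}\phi_{s+1}))(z)\}}{\mathbb E\{\omega\,(f*F_{s+1})(z)\}}.\tag{6}$$
Here $\omega$ is the weight through time $s$, and $z$ is $h(\widetilde X_s)$ or $h(\widetilde X_s)+\zeta_s$.

Expression (6) averages values lying in an interval of length $o_{s+1}$. Switching on $\eta_s$ reweights this average by $e^{\eta_s}$, and so changes it by at most
$$C\|\eta_s\|_\infty\,o_{s+2}.\tag{7}$$
This also holds for $s=t$.

For the switch of $\zeta_s$, put $o=o_{s+2}$. If $o=0$, nothing changes. Otherwise, choose a constant $\alpha$ such that $\psi=(\phi_{s+1}-\alpha)/o$ takes values in $[1,2]$. Put $G_0=f*F_{s+1}$ and $G_1=f*(\psi F_{s+1})$. Then (6) equals
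$$\alpha+o\,\frac{\mathbb E\{\omega G_1(z)\}}{\mathbb E\{\omega G_0(z)\}},\tag{8}$$
and the ratio lies in $[1,2]$.

**Part (a).** Take $\zeta_s=(h^\sharp-h)(\widetilde X_s)$ and $\eta_s=(\ell_s^\sharp-\ell_s)(\widetilde X_s)$. Then $|\zeta_s|\le\delta$ and $|\eta_s|\le C\delta R_s$. By (4) and (5), both $\log G_0$ and $\log G_1$ are $C\gamma_{s+1}$-Lipschitz. So $\zeta_s$ changes (8) by at most $C\delta\gamma_{s+1}o_{s+2}$. Summing these bounds and (7) proves (a).

**Part (b).** Let $\check X_s=h(X^L_{s-1})+W_s$, so that $X_s^L=\mathcal Q(\check X_s)$. Let $h_{lin}$ interpolate $h$ linearly between consecutive centers, and put $\zeta=h\circ\mathcal Q-h_{lin}$. This function has integral zero between consecutive centers. Hence
$$|\zeta|\le\Delta/2,\qquad\Big|\int_x^{\bar x}\zeta\Big|\le\Delta^2\quad\forall x,\bar x.\tag{9}$$
Moreover,
$$|x-\bar x|\le\Delta\quad\Longrightarrow\quad|h(x)-h_{lin}(\bar x)|\le\Delta.\tag{10}$$
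To see this, note that both functions are $1$-Lipschitz and agree at the centers. It suffices to find a center $p$ with $|x-p|+|\bar x-p|\le\Delta$. Any center between $x$ and $\bar x$ works. If there is none, the sums for the two adjacent centers add up to $2\Delta$, so one of them works.

Take $\zeta_{-1}=0$ and, for $s\ge0$,
$$\zeta_s=\zeta(\check X_s),\qquad\eta_s=\ell_s(X_s^L)-\ell_s(\widetilde X_s).$$
Then $|\widetilde X_0-\check X_0|\le\Delta/2$ and $\widetilde X_{s+1}-\check X_{s+1}=h(\widetilde X_s)-h_{lin}(\check X_s)$. By (10), $|\widetilde X_s-\check X_s|\le\Delta$ for all $s$. So $|\eta_s|\le C\Delta R_s$, and the fully perturbed estimate is within $3\Delta/2$ of $\widehat X_t^L$.

It remains to bound the effect of $\zeta_s$, for $0\le s<t$. First,
$$\mathrm{Lip}\,\phi_{s+1}\le C\gamma_{s+2}\,o_{s+2}.$$
For $s+1=t$, this follows from the choice of $\chi$. Otherwise, normalize $\phi_{s+2}$ to take values in $[1,2]$, and apply (4) and (5) as in part (a). Consequently, $\ell_s$, $\log F_{s+1}$ and $\log(\psi F_{s+1})$ are $\lambda$-Lipschitz, with $\lambda=C(\gamma_s+\gamma_{s+1}+\gamma_{s+2})$.

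We claim that $\zeta_s$ changes (8) by at most $C\Delta^2\lambda^2o$. We may assume $\lambda\Delta\le1$. Let $G$ be $G_0$ or $G_1$. Differentiating under the convolution gives $|G'|\le\lambda G$. Differentiating (5) and using (4) gives $|G''|\le C\lambda^2G$ almost everywhere.

Condition on $\mathscr F_{s-1}$. Then $\widetilde X_s$ has density $f(\cdot-z_0)$ and $\check X_s=\widetilde X_s-u$, for fixed $z_0$ and $u$. Since $\eta_s$ is still off, $\omega$ is a fixed multiple of $e^{\ell_s(\widetilde X_s)}$. Put $E=e^{\ell_s}(G\circ h)$, whose logarithm is $2\lambda$-Lipschitz, and $\mathcal I=(f*E)(z_0)$. The switch adds to $\mathcal I$ the quantity
$$\int f(x-z_0)e^{\ell_s(x)}\big[G(h(x)+\zeta(x-u))-G(h(x))\big]\,\mathrm dx.$$
By Taylor's formula, this is within $C\Delta^2\lambda^2\mathcal I$ of $\int p(x)\zeta(x-u)\,\mathrm dx$, where
$$p(x)=f(x-z_0)e^{\ell_s(x)}G'(h(x)).$$
On $[z_0-3,z_0+3]$, the function $p$ is Lipschitz, with $|p|\le C\lambda E$ and $|p'|\le C\lambda^2E$. Integration by parts, (9) and (4) give
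$$\Big|\int p(x)\zeta(x-u)\,\mathrm dx\Big|\le\Delta^2\Big(2\sup|p|+\int_{z_0-3}^{z_0+3}|p'|\Big)\le C\Delta^2\lambda^2\mathcal I.$$
Both expectations in (8) thus change by a relative amount of at most $C\Delta^2\lambda^2$, which proves the claim. Summing over $s$, and using (7), the monotonicity of $o_s$ and $\gamma_{t+1}=1$, proves (b). ∎

## Appendix D: Proofs of Theorem 1 & Lemma 4

**Probability of the event.** We have $(1+\|\mathbf y_s\|)^2\le2(1+\Lambda)^2+2\|\mathbf u_s\|^2$ and $\mathbb Ee^{\|\mathbf u_s\|^2/4}=2^{N/2}$. By the exponential Markov inequality, the constraint on $I$ fails with probability at most $2^{-|I|}e^{-A/8}$. Summing over all intervals gives $(T+1)e^{-A/8}$.

Now fix a record in the event, and $t\le T$. We may assume that $A$ exceeds a large constant $A_0$, since the bounds for $A_0$ cover smaller values. The energy constraint persists when $R_s$ is continued by $1$ after time $t$. By Minkowski's inequality, every integer interval satisfies
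$$\sum_{s\in I}(R_s^2+S_s^2)\le C(|I|+A).\tag{11}$$

**Memory.** Let $n=\lceil A/(\kappa\log A)^2\rceil$, with $\kappa$ a small constant. Then $4m\le n\le A$. For $n\le s\le t$, (11) shows that at least $n/4$ indices $r\in[s-n,s-m]$ satisfy
$$S_r\le C\sqrt{1+A/n}\le C(1+\kappa\log A).$$
Choose $\kappa$ so that the factor in Lemma 1 is at most $1-A^{-1/2}$ at these indices. At least $n/(4m)$ of them can be chosen $m$ apart. Therefore
$$o_{s-n}\le\exp\big(-n/(4m\sqrt A)\big)\,o_s\le o_s/2.\tag{12}$$
So, for any nonnegative sequence $z_s$,
$$\sum_{s=0}^tz_so_{s+2}\le C\max_{|I|\le n}\sum_{s\in I}z_s,\tag{13}$$
where $I$ ranges over intervals in $\mathbb N_t$.

**General $K$.** Let $J_0=\lceil A^{1/5}\rceil$. By (11), for every $s$ there is $J\in[J_0,2J_0]$ with
$$S_{s+J}\le C\sqrt{1+A/J_0}\le CJ_0^2.$$
Lemma 2 gives $\gamma_s\le\exp(CA^{1/5})$. Lemma 3(a), (13) and $n\le A$ prove the second bound of the theorem.

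**The case $K\le1$.** Let $J_0=\lceil A^{1/3}\rceil$. Now some $J\in[J_0,2J_0]$ has $S_{s+J}\le CJ_0$, and Lemma 2 gives $\gamma_s\le C\sum_{i=0}^{2J_0}R_{s+i}$. For $|I|\le n$, the Cauchy–Schwarz and Minkowski inequalities yield
$$\sum_{s\in I}R_s\le C\sqrt{nA}\le\frac{CA}{\log A},\qquad\sum_{s\in I}\gamma_s^2\le CJ_0^2A\le C\Big(\frac A{\log A}\Big)^2.$$
By Lemma 3(b) and (13), the error is at most $C(x+x^2)$, where $x=\Delta A/\log A$. It is also at most $2b$, and hence at most $Cx$. This proves Theorem 1.

**Recovery.** Let $k=\lceil\sqrt A\rceil$. For $t-k<s\le t$ we have $S_s\le C$, so Lemmata 1 and 2 give $\gamma_s\le C$ and $o_s\le Ce^{-c(t-s)}$. These indices contribute at most $C$ to $\sum_s\gamma_so_{s+2}$. By (12), the earlier indices contribute at most
$$Cn\,e^{CA^{1/5}}o_{t-k+2}\le CA\,e^{CA^{1/5}-c\sqrt A}\le C.$$
These bounds are uniform in $\chi$, so Lemma 3(a) proves Lemma 4. ∎

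## Appendix E: Proof of Lemma 5

Relabel time so that $\tau=0$. Let $\mathcal P^*$ be the posterior law of $(X_0,W_1,\dots,W_n)$ in the base model, given the record up to time $n$. It is symmetric, so $\mathbb E^*X_n=0$. Drive $X^\sharp$ by $h^\sharp$ and the same noises, starting from $X_0^\sharp=X_0$. Put
$$D=\sum_{s=1}^n\big(\ell_s^\sharp(X_s^\sharp)-\ell_s(X_s)\big),\qquad\Xi=X_n^\sharp e^D-X_n.$$
In Example 1, $X^\sharp=X$. In Example 2, $|X_s^\sharp-X_s|\le CK^s\delta$. In both cases,
$$|D|+|\Xi|\le C\Gamma\delta\le C.\tag{14}$$

**Reduction.** The functions $F_s$ of the base model are even. Put $v_s=(f*F_{s+1})(a)$. By (P3),
$$e^{V_s}\le Cv_s\ \text{ everywhere},\qquad e^{V_s}=v_s\ \text{ where }|h|=a.\tag{15}$$
By (P1) and $\|\mathbf y_0\|\le1$, the density of $\pi_0$ is at least $c$ on $[-2,2]$. So $\pi_0(h=a)=\pi_0(h=-a)\ge c$, and $e^{V_0}\le C\pi_0(e^{V_0})$. By (14), $|V_0^\sharp-V_0|\le C$, so also $e^{V_0^\sharp}\le C\pi_0(e^{V_0^\sharp})$.

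It follows that restarting the perturbed filter from $\pi_0$, instead of $\pi_0^\sharp$, changes its output by at most $C\|\pi_0^\sharp-\pi_0\|_{TV}\le C\delta$. The restarted output is $\mathbb E^*\Xi/\mathbb E^*e^D$. Since $\Gamma\to\infty$ with $n$, it suffices to prove that
$$|\mathbb E^*\Xi|\ge c\Gamma\delta.\tag{16}$$

**Example 1.** Take $C_2=8/a$. For $1\le s\le n$, the function $\ell_s$ vanishes on $[-3,3]$. It attains its maximum $\ell_s^{max}\ge aR/4$ throughout $\pm\mathcal U$. By (15), $F_s\le Cv_s$ on $[-3,3]$. Also, $F_s\le e^{\ell_s^{max}}v_s$ for $3<|x|\le3+a$, with equality on $\pm\mathcal U$.

The posterior transition density is proportional to $f(x-h(X_{s-1}))F_s(x)$. If $X_{s-1}>3$, then $h(X_{s-1})=a$. The density is then at least $c$ on $\mathcal U$, and gives mass at most $Ce^{-aR/4}=Cn^{-2}$ to $[-3,3]$. The mirrored statement holds if $X_{s-1}<-3$. Both bounds also hold for the unconditional posterior of $X_1$, because $\pi_0\mathcal K$ has density at most $f_{max}$, and at least $c$ on $\pm\mathcal U$.

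Let $\mathcal E_\pm=\{\pm X_s>3\text{ for }1\le s\le n\}$. By (P2), the complement of their union has probability at most $C/n$. By symmetry, each has probability at least $1/3$. So every $X_s$, $1\le s\le n$, has posterior density at least $c$ on $\mathcal U$. Since $D\ge(R/2)\sum_s\beta(X_s)$, we obtain $\mathbb E^*D\ge c\Gamma\delta$.

On $\mathcal E_-$ we have $\Xi=D=0$, and on $\mathcal E_+$ we have $\Xi\ge3D$. By (14),
$$\mathbb E^*\Xi\ge3\mathbb E^*D-C\Gamma\delta/n,$$
which proves (16).

**Example 2.** Take $C_2=16K(\log K+2)$. Put $d_s=3+a-|X_s|$. For $1\le s\le n$,
$$(R/2)\min\{d_s,a\}\le\ell_s^{max}-\ell_s(X_s)\le2Rd_s.$$
Let $\mathcal E_\pm=\{\pm X_s\ge3+a-a/(2K)\text{ for }1\le s\le n\}$. Outside their union, (P2) shows that some $d_s$ exceeds $a/(2K)$. The likelihood, divided by $\exp\sum_s\ell_s^{max}$, is then at most $e^{-(\log K+2)n^2}$.

On the other hand, consider the event
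$$h(X_0)=a,\qquad3-W_s\le K^{-n}/(n^2R)\quad(1\le s\le n).\tag{17}$$
On it, $d_1=3-W_1$ and $d_{s+1}=Kd_s+3-W_{s+1}$. So $d_s\le1/(nR)$, and the normalized likelihood is at least $e^{-2}$. Starting from $\pi_0$, the event has prior probability at least $e^{-(\log K+1)n^2}$ for large $n$. Hence
$$\mathcal P^*(\mathcal E_+\cup\mathcal E_-)\ge1-e^{2-n^2}.$$

By (15), the posterior density of $X_0$ is at least $c$ on $\mathcal U$, so $\mathbb E^*\beta(X_0)\ge c\delta$.

On $\mathcal E_-$, we have $h(X_s)<0$ for $0\le s\le n$. Thus $\beta$ vanishes along the path, and $\Xi=\beta(X_0)=0$. On $\mathcal E_+$, induction gives
$$X_s^\sharp=X_s-K^{s-1}\beta(X_0),\qquad1\le s\le n.$$
Indeed, $K^n\delta\le1/R\le a/(2K)$, so both paths remain on the segment of slope $K$, where $\beta=0$. Therefore $D\le-(R/2)K^{n-1}\beta(X_0)$. By (14), this gives $\Xi\le X_n(e^D-1)\le-c\Gamma\beta(X_0)$. Altogether,
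$$\mathbb E^*\Xi\le-c\Gamma\,\mathbb E^*\beta(X_0)+C\Gamma\delta e^{-n^2},$$
which proves (16). ∎

## Appendix F: Proof of Theorem 2

Put $A=24\log T$ and $k=\lceil\sqrt A\rceil$. Let $\kappa$ be a small constant. If $K\le1$, use Example 1 with $n=\lfloor\kappa A/\log^2A\rfloor$. If $K>1$, use Example 2 with $n=\lfloor\kappa A^{1/5}\rfloor$. Take $R$ and $\Gamma$ from Lemma 5, and set
$$\delta=\min\{|\mathcal U|/(4L+4),\,1/\Gamma\}.$$
In both cases $nR^2\le C\kappa A$. We have $\Gamma\ge cA/\log A$ in the first case, and $\Gamma\ge\exp(cA^{1/5})$ in the second. So the bound of Lemma 5 is at least $2\epsilon$, if the constant in $\epsilon$ is small enough.

A *pattern* consists of $k$ observations of norm at most $1$, followed by $n$ observations within distance $1$ of $R\mathbf e_1$. In either the base or the perturbed model, the observations are independent given the states, with densities at least $ce^{-(\|\mathbf y\|+1)^2/2}$. So the conditional law of any $k+n$ consecutive observations, given their past, dominates one fixed measure on patterns. For small $\kappa$ and large $T$, its mass satisfies
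$$p\ge\exp\big(-C(k+nR^2)\big)\ge T^{-1/2}.$$

**Part (a).** Take the cell centers as nodes, and let the perturbed model generate the data. Its Markovian filter equals that of the base model, and so is zero. For large $T$, the probability that none of $\lfloor T/(k+n)\rfloor$ disjoint blocks is a pattern is at most
$$(1-p)^{\lfloor T/(k+n)\rfloor}\le1/T.$$
The event $\Omega_T(A)$ also fails with probability at most $1/T$. If it holds and a pattern occurs, Lemma 4 applies at the end of the first part of the pattern. Lemma 5 then gives $\mathsf e_T^L\ge2\epsilon$.

**Part (b).** Take as nodes the points evaluated by the estimator on the base model. It receives the same answers on the perturbed model, and so computes the same function of the data in both.

Suppose that the first $k+n$ observations form a pattern. The first $k$ satisfy the energy constraint, since $C_0\ge4$. By Lemmata 4 and 5, the two optimal filters differ by at least $2\epsilon$ at time $k+n-1$. On each pattern, the estimator therefore errs by at least $\epsilon$ for one of the two models. For one model, such patterns have probability at least $p/2$. ∎

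## Appendix G: Proof of Theorem 3

Part (a) follows from Remark 1 and Theorem 1, with $A=24\log T$.

For part (b), put $r=\lfloor\frac34\log_3L\rfloor$, $n=2r+1$ and $R=C_3n^2$, with $C_3$ to be chosen. Consider a block, indexed by $0,\dots,n$, on which $\|\mathbf y_s-\mathbf p_s\|\le1$, where
$$\mathbf p_0=\mathbf 0,\qquad\mathbf p_1=(R,0)^T,\qquad\mathbf p_s=(R,R)^T\ \ (1<s<n),\qquad\mathbf p_n=(R,3R/2)^T.$$
Whatever the past, (P1) shows that at time $0$ the optimal filter has density at least $c$ on $[-2,2]$. Likewise, the grid filter has mass at least $c\Delta$ on every cell inside that interval.

Define the *cost* of a path by
$$\sum_{s=1}^n\Big(\max_x\mathbf p_s^T\boldsymbol\mu(x)-\mathbf p_s^T\boldsymbol\mu(x_s)\Big).$$
Up to a common constant and an error of at most $Cn$, this is its negative log-likelihood. Below, the constants in terms $Cn^2$ do not depend on $C_3$ once $L$ is large.

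**The optimal filter.** The paths in (17), with $K=3$, have prior probability at least $e^{-Cn^2}$ and cost at most $Ra/2+1$.

Consider instead a path with $X_n\le3$, and its first time $s\ge1$ with $X_s\le3$. If $s=1$, this step costs $Ra$. If $s>1$, then $|X_s|\le3$ by (P2), and the step costs at least $Ra$. So the posterior probability of $X_n\le3$ is at most $\exp(Cn^2-Ra/2)$.

**Every grid path leaves the edge.** Put $d_s=3+a-|X_s^L|$. Since the centers lie half a cell inside $\mathcal Z$, we have $d_s\ge\Delta/2$. If $d_s\le a$, then $|h(X_s^L)|=(a-3d_s)_+$, so
$$d_{s+1}\ge\min\{3d_s,a\}-\Delta/2.$$
While $3d_s<a$, the quantity $d_s-\Delta/4$ at least triples at each step. Hence $d_s\ge a-\Delta/2$ for some $1\le s\le\log_3L+C<n$, and this step costs at least $R(a-\Delta/2)$. If also $X_n^L\ge-3$, the last step costs at least $Ra/2$. Such paths have total cost at least $3Ra/2-1$.

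**A cheaper grid path ends on the other side.** Start at a center in $[-3/4,-1/2]$, where $h=a$. For $r$ steps, move to the highest cell contained in the support of the transition. Then move to a center in $[1/2,3/4]$, where $h=-a$. For the remaining $r$ steps, move to the lowest cell contained in the support.

Each transition has probability at least $f_{min}\Delta$, so the path has prior probability at least $e^{-Cn^2}$. Each of the two runs starts with $d_s\le3\Delta/2$ and satisfies $d_{s+1}\le3d_s+3\Delta/2$. Thus $d_s\le CL^{-1/4}$ along both. The total cost is at most
$$Ra+CnRL^{-1/4}\le Ra+1.$$
So the grid posterior probability of $X_n^L\ge-3$ is also at most $\exp(Cn^2-Ra/2)$.

Choose $C_3$ so that both posterior probabilities tend to zero. Then $\widehat X_n\ge5/2$ and $\widehat X_n^L\le-5/2$ for large $L$.

Finally, as in Appendix F, each block has the required form with conditional probability at least
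$$e^{-CnR^2}\ge\exp(-C\log^5L).$$
This is at least $T^{-1/2}$ if the constant in the statement is large enough. The probability that none of $\lfloor T/(n+1)\rfloor$ disjoint blocks has this form is then at most $1/T$. ∎
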